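\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\op}[1]{\lVert #1\rVert_{op}}
\newcommand{\hs}[1]{\lVert #1\rVert_{HS}}

\title{A minimum principle for measures strongly log-concave on a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short deterministic proof of Bizeul's concentration and Poincar\'e
inequalities for log-concave measures that are strongly log-concave on a
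subspace. In place of an average over stochastic localization, it uses one
Gaussian tilt, found by minimizing an explicit function.
\end{abstract}

\section{Introduction}

Consider a probability measure $d\mu=e^{-V}dx$ on $\R^n$, with
$V:\R^n\to\R\cup\{+\infty\}$ convex. It is called $\tau$-strongly log-concave
when $V-\frac{\tau}{2}|x|^2$ is still convex. Such a measure cannot give much
mass to two distant sets: if $S_1,S_2$ are measurable and
$d=d(S_1,S_2)$ is their Euclidean distance, then
\begin{equation}\label{eq:gauss}
  \mu(S_1)\,\mu(S_2)\le e^{-\tau d^2/4}.
\end{equation}
This is the Pr\'ekopa--Leindler inequality for the functions
$\mathbf 1_{S_1}e^{-V}$, $\mathbf 1_{S_2}e^{-V}$ and $e^{-\tau d^2/8}e^{-V}$,
an argument going back to Maurey \cite{Maurey}.

The Poincar\'e constant $c_P(\mu)$ is the least $c$ such that
$\Var_\mu f\le c^2\,\E_\mu|\nabla f|^2$ for all locally Lipschitz $f$. The
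Kannan--Lov\'asz--Simonovits (KLS) constant $\Psi_k\in[1,\infty)$ is its
supremum over the log-concave measures on $\R^k$ that are isotropic, meaning
centered with identity covariance \cite{KLS}. By an affine change of variables,
a log-concave measure $\nu$ on $\R^k$ with invertible covariance matrix $A$
satisfies
\begin{equation}\label{eq:psi}
  c_P(\nu)^2\le \Psi_k^2\,\op{A}.
\end{equation}

We write $S_r=\{x: d(x,S)\le r\}$, and $\lesssim$ denotes an inequality up to a
universal factor. A theorem of E.~Milman \cite{Mil09,Mil11} converts
concentration into a Poincar\'e inequality: for log-concave $\mu$ and $r>0$,
\begin{equation}\label{eq:milman}
  \sup_{\mu(S)=1/2}\mu(S_r^c)\le \tfrac14
  \quad\Longrightarrow\quad c_P(\mu)\lesssim r .
\end{equation}

Eldan's stochastic localization \cite{Eldan}, developed further by Lee and
Vempala \cite{LV16,LV17} and by Chen \cite{Chen}, represents a log-concave
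measure as an average of strongly log-concave ones. Bizeul \cite{Bizeul} ran
this process only in the directions where strong convexity is missing, and
obtained the theorem below. The purpose of this note is to prove it more
simply.

\begin{theorem}[{\cite[Theorem 1.1]{Bizeul}}]\label{thm:main}
Let $E\subset\R^n$ be a subspace of codimension $k\in\{1,\dots,n\}$, and let
$P_E$ and $P$ be the orthogonal projections onto $E$ and $E^\perp$. Let
$d\mu=e^{-V}dx$ be a probability measure such that, for some $\eta>0$,
\begin{equation}\label{eq:hyp}
  x\mapsto V(x)-\tfrac{\eta}{2}|P_Ex|^2\quad\text{is convex.}
\end{equation}
Put $Q=P\,\mathrm{Cov}(\mu)\,P$ and $\ell_k=\max(\log k,1)$. Then:
\begin{enumerate}
\item[(i)] $\displaystyle c_P(\mu)\lesssim
  \max\Big(\frac1{\sqrt\eta}\,,\ \op{Q}^{1/2}\,\Psi_k\sqrt{\ell_k}\Big)$.
\item[(ii)] Whenever $\mu(S)=1/2$ and $r>0$,
\[
  \mu(S_r^c)\lesssim\exp\left(-c\min\left(\frac{r}{\op{Q}^{1/2}}\,,\
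  \eta r^2\,,\ \frac{r^2}{\Psi_k^2\,\ell_k\,\op{Q}}\right)\right),
\]
where $c>0$ is universal.
\end{enumerate}
\end{theorem}

In \cite{Bizeul} the potential is $C^2$, and then \eqref{eq:hyp} is exactly the
hypothesis $\nabla^2V\ge\eta P_E$ made there. We will not need this regularity.
When $E=\{0\}$ every $\eta$ is allowed, which gives the following.

\begin{coro}[{\cite[Corollary 1.2]{Bizeul}}]\label{cor}
If $\mu$ is isotropic and log-concave on $\R^n$, $\mu(S)=1/2$ and $r>0$, then
$\mu(S_r^c)\lesssim\exp\big(-c\min\big(r,\,r^2/(\Psi_n^2\ell_n)\big)\big)$.
\end{coro}

Both parts of the theorem will come from an inequality for two sets.

\begin{prop}\label{prop:two}
Let $\mu$ be as in Theorem \ref{thm:main}, let $S_1,S_2$ have positive measure,
and set $p=2-\log\big(\mu(S_1)\mu(S_2)\big)$. Then
\begin{equation}\label{eq:two}
  d(S_1,S_2)^2\lesssim
  \max\Big(\op{Q}\,p^2\,,\ \frac p\eta\,,\ \op{Q}\,\Psi_k^2\,\ell_k\,p\Big).
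\end{equation}
\end{prop}

\begin{remark}[What is simpler]
The proof in \cite{Bizeul}, like that of the isotropic version in the notes of
Klartag and Lehec \cite[Theorem 67]{KL}, starts from
$\mu(S_r^c)=\E\,\mu_t(S_r^c)$, where $\mu_t$ is the localization process. Every
exceptional event must then be as unlikely as the tail being estimated. So,
after constructing the process and bounding the drift of its covariance, one
has to bound the martingale parts of the covariance and of $\mu_t(S)$,
introduce a stopping time, and apply Freedman's deviation inequality twice.

We take no average. The distance between two sets does not depend on the
measure. By \eqref{eq:gauss}, it therefore suffices to find \emph{one}
sufficiently strongly log-concave $\nu$ with $\nu(S_1)\nu(S_2)\ge e^{-6p}$. We
find it at the minimum of the function \eqref{eq:F}, where the second derivative
test involves only drift terms. The process, the martingale bounds, the
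stopping time and the deviation estimates all disappear.
\end{remark}

\begin{remark}[What is borrowed]
The tilts used below are those visited by the process of \cite{Bizeul}, who
attributes the use of a projection to Klartag \cite{Kl18}. The operator $\D$ of
Section \ref{sec:tilts} is the space-time generator of that process; for the
link with the heat equation see \cite{KP,KL}. Lemmas \ref{lem:bary} and
\ref{lem:set} are a deterministic form of an estimate of Lee and Vempala
\cite[Lemmas 27 and 28]{LV17}, who also follow the logarithm of the mass of a
small set. Lemma \ref{lem:cov} is a crude version of the drift bound for
Eldan's potential $\tr A^q$ \cite{Eldan,Chen,Bizeul}, with third moments
handled as in \cite[(3.14)]{Kl23}. All three are proved here. Our contribution
is the selection of a single tilt in Section \ref{sec:proof}, which is modelled
on the textbook proof of the parabolic maximum principle. Deterministic Gaussian
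tilts, with no linear term to choose, have recently been applied to slicing and
small-ball estimates \cite{Braz,BM}.
\end{remark}

\begin{remark}
The KLS conjecture $\sup_k\Psi_k<\infty$ has now been proved; see \cite{BKL},
which builds on a criterion of Song and Zhang. This much deeper result gives
(i) and Corollary \ref{cor} without the logarithm. The exponential tail that it
provides, at scale $\max(\eta^{-1/2},\op{Q}^{1/2})$, is weaker than (ii) for
large $r$ when $\eta\op{Q}$ is small. We do not use it, nor any other estimate
on the growth of $\Psi_k$.
\end{remark}

\begin{lemma}\label{lem:reduce}
In proving Proposition \ref{prop:two}, one may assume that $\mu$ has compact
support and that $\op{Q}=1$.
\end{lemma}

\begin{proof}
Conditioning $\mu$ on a large ball preserves \eqref{eq:hyp}, and the new values
of $Q$ and $p$ converge to the original ones as the radius tends to infinity.
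Dilating the measure and the sets by $s>0$ multiplies $d(S_1,S_2)^2$, $1/\eta$
and $Q$ by $s^2$, so it leaves \eqref{eq:two} unchanged.
\end{proof}

Our last preliminary is a standard bound on how far conditioning can move a
barycenter. Here and below we use that linear images of log-concave vectors are
log-concave.

\begin{lemma}\label{lem:bary}
There is a universal $b>0$ with the following property. If $Y$ is a centered
log-concave vector with covariance $A\neq0$, and $G$ is an event of positive
probability, then
\[
  \big|\E[Y\mid G]\big|\le b\,\op{A}^{1/2}\big(1-\log\PP(G)\big).
\]
\end{lemma}

\begin{proof}
Borell's lemma \cite{Borell} provides a universal $b$ such that
$\E e^{|\xi|/b}\le e$ for every real log-concave variable with $\E\xi^2\le1$.
Take $\xi=v\cdot Y/\op{A}^{1/2}$, where $v$ is any unit vector. By Jensen's
inequality,
$\E[\xi/b\mid G]\le\log\E[e^{\xi/b}\mid G]\le\log\big(e/\PP(G)\big)$.
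\end{proof}

\section{Restricted Gaussian tilts}\label{sec:tilts}

Let $\mu$ satisfy \eqref{eq:hyp}, with compact support and $\op{Q}=1$. Identify
$E^\perp$ with $\R^k$. For $(t,\theta)\in\R\times\R^k$ and a set $S$ of
positive measure, define
\[
  \Lambda_S(t,\theta)=\log\int_S e^{\theta\cdot Px-t|Px|^2/2}\,d\mu(x),
  \qquad \Lambda=\Lambda_{\R^n},\qquad
  d\mu_{t,\theta}=e^{\theta\cdot Px-t|Px|^2/2-\Lambda(t,\theta)}\,d\mu .
\]
By \eqref{eq:hyp}, the probability measure $\mu_{t,\theta}$ is
$\min(\eta,t)$-strongly log-concave when $t\ge0$. The functions $\Lambda_S$ are
smooth, because the support is compact. The symbols $\partial_i$, $\nabla$ and
$\Delta$ will refer to the variable $\theta$.

Let $X$ have law $\mu_{t,\theta}$, and put $Y=PX-\E PX$. Differentiation under
the integral gives $\nabla\Lambda_S=\E[PX\mid X\in S]$, as well as
\[
  a:=\nabla\Lambda=\E PX,\qquad A:=\nabla^2\Lambda=\E\,YY^T,\qquad
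  H_i:=\partial_iA=\E\,Y_i\,YY^T .
\]
Note that $a$ is bounded, $A$ is positive definite, and $\op{A(0,0)}=1$. Since
$(\partial_t+\frac12\Delta)e^{\Lambda_S}=0$, we also have
\begin{equation}\label{eq:heat}
  \partial_t\Lambda_S+\tfrac12\Delta\Lambda_S+\tfrac12|\nabla\Lambda_S|^2=0 .
\end{equation}
We need two pointwise bounds for the operator
\[
  \D=\partial_t+\tfrac12\Delta+a\cdot\nabla .
\]
The first concerns the mass of a set.

\begin{lemma}\label{lem:set}
For $t\ge0$, the function $u_S=1-\log\mu_{t,\theta}(S)$ satisfies
$\D u_S\le\frac{b^2}{2}\op{A}\,u_S^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:heat},
$\D\Lambda_S=a\cdot\nabla\Lambda_S-\frac12|\nabla\Lambda_S|^2$, and in
particular $\D\Lambda=\frac12|a|^2$. As $u_S=1+\Lambda-\Lambda_S$,
\[
  \D u_S=\tfrac12|\nabla\Lambda_S-a|^2=\tfrac12\big|\E[Y\mid X\in S]\big|^2 .
\]
Now apply Lemma \ref{lem:bary}.
\end{proof}

\section{Control of the covariance}

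The second bound concerns a smooth substitute for $\op{A}$. Let
\[
  q=3+\lfloor\log k\rfloor,\qquad N=(\tr A^q)^{1/q}.
\]
Then $q\le4\ell_k$ and $k^{1/q}\le e$, so that $\op{A}\le N\le e\op{A}$.

\begin{lemma}\label{lem:cov}
For $t\ge0$, we have $\D N\le 2e^2q\,\Psi_k^2\,N^2$.
\end{lemma}

\begin{proof}
The vector $Y$ is centered and log-concave. By the Cauchy--Schwarz inequality
and \eqref{eq:psi},
\[
  \hs{H_i}^4=\big(\E\,Y_i\,(Y\cdot H_iY)\big)^2
  \le\op{A}\Var(Y\cdot H_iY)
  \le4\Psi_k^2\op{A}^2\,\E|H_iY|^2
  \le4\Psi_k^2\op{A}^3\hs{H_i}^2 .
\]
Thus $\hs{H_i}^2\le4\Psi_k^2N^3$, in any orthonormal coordinates.

Taking the Hessian of \eqref{eq:heat} for $S=\R^n$ gives $\D A=-A^2$. By the
product rule,
\[
  \D\tr A^q=-q\tr A^{q+1}
  +\frac q2\sum_{m=0}^{q-2}\sum_{l=1}^k\tr\big(A^mH_lA^{q-2-m}H_l\big).
\]
Fix a point, and choose orthonormal coordinates in which
$A=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ at that point. We have
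$\lambda_i^m\lambda_j^{q-2-m}\le
\frac{m}{q-2}\lambda_i^{q-2}+\frac{q-2-m}{q-2}\lambda_j^{q-2}$.
By symmetry in $i$ and $j$, the inner sum is therefore
\[
  \sum_{i,j,l}\lambda_i^m\lambda_j^{q-2-m}(\E\,Y_iY_jY_l)^2
  \le\sum_i\lambda_i^{q-2}\hs{H_i}^2
  \le4\Psi_k^2N^3\cdot k^{2/q}N^{q-2},
\]
where the last step uses H\"older's inequality. Hence
$\D\tr A^q\le2e^2q^2\Psi_k^2N^{q+1}$. Finally
$\D N\le\frac1qN^{1-q}\,\D\tr A^q$, because $s\mapsto s^{1/q}$ is concave.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
By Lemma \ref{lem:reduce}, we may work in the setting of Section
\ref{sec:tilts}. Let $u=u_{S_1}+u_{S_2}$. Then $u\ge2$ and $u(0,0)=p$, and
Lemma \ref{lem:set} gives $\D u\le\frac{b^2}2Nu^2$ for $t\ge0$. Let
$h(\theta)=\varepsilon\sqrt{1+|\theta|^2}$ with
$\varepsilon=1/(k+\sup|a|)$, so that $h(0)\le1$ and $\D h\le1$. Define $T>0$ by
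\[
  \frac1T=72e^2q\,\Psi_k^2+108\,b^2p+2,
\]
and consider, on $[0,T]\times\R^k$, the function
\begin{equation}\label{eq:F}
  F=N+\frac up+h-\frac tT .
\end{equation}
Since $F\ge h-1$, which tends to infinity with $|\theta|$, it attains its
minimum at some point $(t_*,\theta_*)$. This minimum is at most
$F(0,0)\le e+2<5$. Consequently
\[
  N\le6\quad\text{and}\quad u\le6p\qquad\text{at }(t_*,\theta_*).
\]
Inserting these bounds in Lemma \ref{lem:cov} and in the estimate for $\D u$,
we find that at this point
\[
  \D F\le72e^2q\,\Psi_k^2+108\,b^2p+1-\frac1T=-1 .
\]
On the other hand, minimality in $\theta$ gives $\nabla F=0$ and
$\Delta F\ge0$ there. Hence $\partial_tF(t_*,\theta_*)<0$, which is possible at
a minimum only if $t_*=T$.

The measure $\nu=\mu_{T,\theta_*}$ is $\min(\eta,T)$-strongly log-concave, and
we have just seen that $u(T,\theta_*)\le6p$. By \eqref{eq:gauss},
\[
  e^{-6p}\le\nu(S_1)\,\nu(S_2)
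  \le\exp\Big(-\tfrac14\min(\eta,T)\,d(S_1,S_2)^2\Big).
\]
Thus $d(S_1,S_2)^2\le24\,p\max(1/\eta,1/T)$. As
$1/T\lesssim\max(p,\Psi_k^2\ell_k)$, this proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (ii), we may assume $\mu(S_r^c)>0$. Apply Proposition \ref{prop:two} to $S$
and $S_r^c$. Their distance is at least $r$, so
\[
  \min\left(\frac{r}{\op{Q}^{1/2}}\,,\ \eta r^2\,,\
  \frac{r^2}{\Psi_k^2\,\ell_k\,\op{Q}}\right)\lesssim p .
\]
By the definition of $p$ we have $\mu(S_r^c)=2e^{2-p}$, and (ii) follows.

For (i), take $r=C\max\big(\eta^{-1/2},\op{Q}^{1/2}\Psi_k\sqrt{\ell_k}\big)$
with $C\ge1$. Since $\Psi_k\sqrt{\ell_k}\ge1$, the minimum in (ii) is at least
$C$. For a large enough universal $C$, every set of measure $1/2$ thus has
$\mu(S_r^c)\le1/4$. As in \cite{Bizeul}, we conclude by \eqref{eq:milman}.
\end{proof}

\end{document}
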